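# A NECESSARY AND SUFFICIENT CONDITION FOR STRONG CONSISTENCY IN SAMPLING WITH INCOMPLETE INFORMATION AT PREASSIGNED POINTS

Claude

*Autonomous unpublished manuscript*

**Summary.** Let independent trials be made in succession at preassigned points $t_1,t_2,\dots$ which are dense in $[0,1]$. The $j$-th trial succeeds with probability $F(t_j)$, where $F$ is non-decreasing. Ayer, Brunk, Ewing, Reid and Silverman [1] showed that the maximum likelihood estimate $\bar F_n$ based on the first $n$ trials converges in probability to $F$ at its interior continuity points. We determine the sequences for which it converges with probability one.

For an interval $J$, let $\rho_j(J)$ be the number of the first $j$ points which lie in the smallest interval containing both $J$ and $t_j$. The condition is that $\sum_j e^{-\lambda\rho_j(J)}$ be finite for every $\lambda>0$ and every non-degenerate closed interval $J\subset(0,1)$. If it holds, the estimates are strongly consistent at the interior continuity points of every $F$. If it fails, then for every continuous, strictly increasing $F$ with $0<F<1$ on $[0,1]$, they almost surely fail to converge to $F$ at some interior point. We also bound the probability that an error occurs at any stage after a given one, and obtain a lower bound of the same form for the least favorable $F$.

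The last section gives the corresponding criterion for monotone regression with independent, identically distributed errors, assumed only to have mean zero.

**1. Introduction.** In a bio-assay, the tolerance of a subject is never seen. One chooses a dose $t_j$ and records a variable $Y_j$, equal to 1 if the subject responds and to 0 otherwise. The $Y_j$ are independent and $\Pr\{Y_j=1\}=F(t_j)$, where $F$ is the distribution function of the tolerance. Such observations are now called current status data. An investigator who recomputes the estimate of $F$ after each trial will want to know whether it eventually becomes accurate and stays so.

Throughout, the observation points are fixed in advance and numbered in the order in which they are used. Repetitions are allowed. Since the estimate depends only on their relative positions, we take them in $[0,1]$, and let $F$ be any non-decreasing function from $[0,1]$ to $[0,1]$. (For points which were originally unbounded, this admits mass at infinity. That matters only for our converse statements.)

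Theorem 3.1 of [1] concerns a single stage of the experiment. Suppose $F$ differs from $F(t_0)$ by less than $\epsilon/2$ on $[t',t'']$, and $N$ trials have been made in this interval on each side of $t_0$. The theorem states that the error at $t_0$ is less than $\epsilon$ with probability greater than $1-\eta$, once $N$ exceeds approximately $40/(\epsilon^2\eta)$. Much more is now known about a single stage. There are exponential and uniform bounds ([15], [17]) and, under regularity assumptions, limit laws, moderate deviation theorems and Berry–Esseen bounds ([7], [6], [8]).

Convergence with probability one is known for independent, identically distributed observation points [7]. For fixed points, the closest work is that of Brunk [3] and of Hanson, Pledger and Wright [9]. They proved it, in the setting of monotone regression, when the number $N_n(J)$ of the first $n$ points lying in $J$ satisfies $\liminf N_n(J)/n>0$ for each interval $J$. Makowski [14] obtained almost sure rates. For bounded observations, an exponential bound and the Borel–Cantelli lemma weaken the requirement to $N_n(J)/\log n\to\infty$. All these conditions are sufficient only, and we know of no earlier necessary and sufficient one. We do not claim as new the fact that denseness alone is insufficient.

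It turns out that the growth of the counts $N_n(J)$ cannot decide the question, because the order of the trials matters. A trial made beyond many earlier ones, as seen from $t_0$, can do little harm there. A long succession of trials, each closer to $t_0$ than the last, keeps presenting the estimate with fresh data, and some of these data will be misleading. This is the mechanism of the Erdős–Rényi law for moving averages [5]. The numbers $\rho_j(J)$ measure its strength.

Section 2 contains the facts needed about the estimators and two combinatorial lemmas. In Section 3 the theorem of [1] is extended to all stages simultaneously (Theorem 3.1), and the criterion is proved at a point (Theorem 3.2) and on the whole interval (Theorem 3.3). Section 4 treats unbounded observations.

**2. The estimators and the ranks of the trials.** Write $\sum_{n;[r,s]}$ for a sum over those $j\le n$ with $r\le t_j\le s$. Let $N_n[r,s]$ be the number of such $j$, and $A_n[r,s]$ the average of the corresponding $Y_j$. At an observation point $u$ the estimate is

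$$\bar F_n(u)=\max_{r\le u}\ \min_{s\ge u}A_n[r,s]\tag{2.1}$$

([1], Theorem 2.2). Elsewhere $\bar F_n$ may be defined in any way which keeps it non-decreasing; our results hold for every such choice.

For arbitrary real $Y_j$, formula (2.1) gives the non-decreasing least squares fit. The sums $\sum_{n;[0,s]}(Y_j-\bar F_n(t_j))$ are non-negative, and vanish at the last observation point of each level set of the fit ([16], Chapter 1).

LEMMA 2.1. (i) *If $N_n[a,b]\ge1$, then $\bar F_n(b)\ge\min_{s\ge b}A_n[a,s]$.*

(ii) *If $\bar F_n(b)\ge x$, there is an $r\le b$ such that $\bar F_n(r)\ge x$ and $\sum_{n;[r,s]}(Y_j-x)\ge0$ for all $s$.*

PROOF. For (i), apply (2.1) at the last observation point in $[a,b]$. For (ii), let $r$ be the least among $b$ and the observation points at which the fit is at least $x$. The observation points to the left of $r$ are exactly those at which the fit is less than $x$, so their residuals sum to zero. Hence $\sum_{n;[r,s]}Y_j\ge\sum_{n;[r,s]}\bar F_n(t_j)\ge xN_n[r,s]$. ∎

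For $J=[a,b]$ define the *ranks* of the $j$-th trial by

$$\rho_j^+(J)=N_j[a,\max(b,t_j)]\quad(t_j\ge a),\qquad \rho_j^-(J)=N_j[\min(a,t_j),b]\quad(t_j\le b).\tag{2.2}$$

In the remaining cases the rank is infinite, and the corresponding term of any series is zero. Thus

$$\rho_j(J)=\min\{\rho_j^+(J),\rho_j^-(J)\}\ge N_j(J).$$

The successive trials in $J$ itself have ranks $1,2,3,\dots$. Reversing the directions of both $t$ and $Y$ interchanges $\rho^+$ and $\rho^-$, so proofs will be given for $\rho^+$ only.

Fix $J=[a,b]$, a number $d\in[b,1]$ and a stage $m\ge0$. Unless otherwise stated, $d=1$ and $m=0$. A *section* at stage $n\ge m$ is a set

$$D(n,s)=\{j\le n: a\le t_j\le s\},\qquad b\le s\le d.$$

A *$k$-record* is an index $j>m$ with $a\le t_j\le d$ and $\rho_j^+(J)\le k$. Let $R_k$ be the number of $k$-records. Every member $j>m$ of a section of size at most $k$ is a $k$-record. If $J$ receives infinitely many trials, each $R_k$ is finite.

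The next two lemmas show that $R_k/k$ measures the number of essentially different sections whose size is of order $k$.

LEMMA 2.2. *There are at most $1+R_k/k$ sets, each consisting of fewer than $2k$ trials in $[a,d]$, such that every section of size at most $k$ is contained in one of them. If $m=0$, all their members are $k$-records.*

PROOF. Let $n_0=m$, and let $n_i$ be the $(ik)$-th $k$-record, or $\infty$ if there is none. For each finite $n_i$, take the largest section of size at most $k$ at stage $n_i$, if there is one, and adjoin the $k$-records strictly between $n_i$ and $n_{i+1}$. The resulting set has at most $2k-1$ members.

Suppose $n_i\le n<n_{i+1}$ and $D(n,s)$ has size at most $k$. The set just formed contains $D(n_i,s)$, because the sections at one stage are nested. It contains the other members of $D(n,s)$ because they are $k$-records. ∎

LEMMA 2.3. *Let $q\ge1$ be an integer with $R_k\ge3k(q+1)$. Then there are stages $m<n_0<\dots<n_q$, sections $D_i=D(n_i,s_i)$ of size $3k$, and sets $G_i\subset D_i$ of size $k$ $(i=1,\dots,q)$, such that $j>n_{i-1}$ and $t_j>b$ for all $j\in G_i$.*

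PROOF. Let $n_0$ be the $(3k)$-th $k$-record. Suppose $n_{i-1}$ has been chosen, no later than the $(3ki)$-th $k$-record. Let $u$ be the $(k+1)$-th smallest, counting repetitions, of the points in $[a,d]$ used up to that stage. Then $[a,u)$ contains at most $k$ of these points and $[a,u]$ contains more than $k$. Every later $k$-record $j$ therefore satisfies $\max(b,t_j)<u$.

The number of trials in $[a,u)$ increases by unit steps. It consequently equals $3k$ at some stage $n_i$ no later than the $3k(i+1)$-th $k$-record. Since $b<u\le d$, these $3k$ trials form a section $D_i$. At most $k$ of them have index at most $n_{i-1}$. At most $k$ lie in $J$, because a $k$-record occurs at or after stage $n_i$. Choose $G_i$ from the rest. ∎

**3. The strong consistency of the estimators.** Lemma 2.2 will give upper bounds for the probability of an error, and Lemma 2.3 lower bounds. We begin with a known inequality.

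LEMMA 3.1. (Hoeffding [11]) *Let $S_l$ be the partial sums of independent variables of mean zero, each confined to an interval of length one. For $y,\delta>0$,*

$$\Pr\{\min_{l\le M}S_l\le-y\}\le e^{-2y^2/M},\qquad \Pr\{S_l\le-\delta l\text{ for some }l\ge M\}\le e^{-2\delta^2M}.$$

Both bounds follow from the maximal inequality for the supermartingale $\exp(-\theta S_l-\theta^2l/8)$, with $\theta=4y/M$ and $\theta=4\delta$ respectively. The usual dyadic chaining argument gives a version with two parameters.

LEMMA 3.2. *Let $M$ be a power of 2. Let $\xi_j$, $j\in B$, be fewer than $M$ variables of the kind in Lemma 3.1. For $y>0$,*

$$\Pr\Big\{\min_{n,s}\sum_{j\in B,\ j\le n,\ t_j\le s}\xi_j\le-y\Big\}\le3e^{-y^2/(10M)}.$$

PROOF. Put $u=y^2/(10M)$; we may assume $e^{-u}\le1/3$. List $B$ in order of index. The binary expansion of its length divides any initial segment into blocks, at most one of each length $M2^{-l}$, $l\ge1$. At most $2^{l-1}$ different blocks of that length can arise.

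Arrange each block in order of $t_j$, and put $y_l=(luM2^{-l-1})^{1/2}$. By Lemma 3.1, the probability that for some $l$ a block of length $M2^{-l}$ has a partial sum at most $-y_l$ does not exceed $\sum_l2^{l-1}e^{-lu}\le3e^{-u}$. Finally $\sum y_l<y$, since

$$\Big(\sum_{l\ge1}(l2^{-l})^{1/2}\Big)^2\le\sum_{l\ge1}2^{-l/2}\sum_{l\ge1}l2^{-l/2}<20.\qquad∎$$

For the lower bounds, let $\xi_j$ be independent and identically distributed with mean zero, and let $S_l$ denote the partial sums of such a sequence. Call stage $n$ *$\epsilon$-low* if there is an $s\in[b,d]$ with

$$\sum\nolimits_{n;[r,s]}(\xi_j+\epsilon)<0\qquad\text{for every }r\in[a,b].$$

We shall use the "lemma for events" of Loève [13]. If each event $B_i$ is independent of the family $(E_i,\dots,E_q)$, then

$$\Pr\Big(\bigcup_i E_i\cap B_i\Big)\ge\min_i\Pr(B_i)\cdot\Pr\Big(\bigcup_iE_i\Big).\tag{3.1}$$

This is seen by dividing $\bigcup E_i$ according to the last $E_i$ which occurs.

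LEMMA 3.3. *Put $p_k=\Pr\{S_k\le-4\epsilon k\}$.*

(i) *If $R_k\ge3k(q+1)$, the probability that some stage after $m$ is $\epsilon$-low is at least*

$$\Pr\{\max_{l\le2k}S_l<\epsilon k\}\,(1-e^{-qp_k}).$$

(ii) *If $J$ receives infinitely many trials and $R_kp_k/k$ is unbounded, then almost surely infinitely many stages are $\epsilon$-low.*

PROOF. Take the sets of Lemma 2.3. Let $E_i$ be the event $\sum_{G_i}\xi_j\le-4\epsilon k$. Let $B_i$ be the event that, for each $r\in[a,b]$, the sum of the $\xi_j$ with $j\in D_i\setminus G_i$ and $t_j\ge r$ is less than $\epsilon k$. Arranging $D_i\setminus G_i$ in decreasing order of $t_j$ shows that $\Pr(B_i)\ge\Pr\{\max_{l\le2k}S_l<\epsilon k\}$.

On $E_i\cap B_i$, each sum $\sum_{n_i;[r,s_i]}\xi_j$ with $r\in[a,b]$ is less than $-3\epsilon k$ and has at most $3k$ terms. Thus stage $n_i$ is $\epsilon$-low. The sets $G_i$ are disjoint, and $D_i\setminus G_i$ is disjoint from $G_i,\dots,G_q$. Hence (3.1) gives (i).

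For (ii), note that passing from $m=0$ to any fixed $m$ reduces $R_k$ by at most $m$. Along a suitable sequence $k\to\infty$ we may therefore choose $q$ so that $qp_k\to\infty$. The first factor in (i) tends to one by the strong law of large numbers. So for each $m$ there is almost surely an $\epsilon$-low stage after $m$. ∎

LEMMA 3.4. *Suppose $Y_j\le p+\xi_j$ whenever $a\le t_j\le d$, and put $x=p-\epsilon$. At an $\epsilon$-low stage, either $\bar F_n(b)<x$ or $\bar F_n(a)\ge x$. If also $x>0$ and $Y_j=0$ whenever $t_j<a$, then $\bar F_n(b)<x$.*

PROOF. For some $s$ we have $\sum_{n;[r,s]}(Y_j-x)<0$ for all $r\in[a,b]$. If $\bar F_n(b)\ge x$, the point $r$ of Lemma 2.1(ii) must therefore be less than $a$, and so $\bar F_n(a)\ge x$. Under the additional hypothesis the sum is negative for $r<a$ as well, so no such point exists. ∎

In the first theorem the sequence of trials may be finite or infinite.

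THEOREM 3.1. *Let $\epsilon>0$, $t'\le t_0\le t''$, and $|F(t)-F(t_0)|\le\epsilon/2$ on $[t',t'']$. Suppose each of $[t',t_0]$ and $[t_0,t'']$ contains at least $N\ge1$ of the first $m$ trials. Write $\rho_j^+=\rho_j^+([t',t_0])$ and $\rho_j^-=\rho_j^-([t_0,t''])$, and put*

$$P=\Pr\{|\bar F_n(t_0)-F(t_0)|\ge\epsilon\text{ for some }n\ge m\},\qquad H(\lambda)=\sum_{j>m}\Big(\frac{e^{-\lambda\rho_j^+}}{\rho_j^+}+\frac{e^{-\lambda\rho_j^-}}{\rho_j^-}\Big).$$

*Then*

$$P\le2e^{-\epsilon^2N/2}+\sum_{j>m}\big(e^{-\epsilon^2\rho_j^+/2}+e^{-\epsilon^2\rho_j^-/2}\big),\tag{3.2}$$

$$P\le12e^{-\epsilon^2N/320}+6H(\epsilon^2/320).\tag{3.3}$$

*Conversely, if $\epsilon\le1/16$, then for the same observation points there is an $F$, constant on $[t',t'']$, for which*

$$P\ge\tfrac1{48}\min\{1,H(206\epsilon^2)\}-e^{-\epsilon^2N}.\tag{3.4}$$

If the experiment ends at stage $m$, the sum in (3.2) is empty, and we recover the theorem of [1] with any $N>2\epsilon^{-2}\log(2/\eta)$. Inequalities (3.3) and (3.4) show that $H$ describes the additional risk of continuing, apart from numerical constants, including those in the exponent. The upper bounds apply in particular when the time of stopping depends on the results.

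PROOF. Take $J=[t',t_0]$ and $\xi_j=Y_j-F(t_j)$. If $\bar F_n(t_0)\le F(t_0)-\epsilon$, then by Lemma 2.1(i) the $\xi_j$ have average at most $-\epsilon/2$ over some section. Let $P^+$ be the probability that such a section exists at some stage $n\ge m$.

A section with no member exceeding $m$ is a section at stage $m$, and has size at least $N$. A section whose largest member is $j>m$ is a section at stage $j$, and has size at least $\rho_j^+$. The sections at one stage are initial segments of a single arrangement of the trials. Lemma 3.1 thus gives

$$P^+\le e^{-\epsilon^2N/2}+\sum_{j>m}e^{-\epsilon^2\rho_j^+/2}.$$

Adding the corresponding bound for errors in the other direction proves (3.2).

In the rest of the proof $k$ runs through the powers of 2 with $k\ge N$. Observe that

$$\sum_ke^{-\lambda k}\le\sum_{i\ge1}e^{-i\lambda N}\le2e^{-\lambda N}\qquad(\lambda N\ge1).\tag{3.5}$$

Put $\lambda=\epsilon^2/320$. A section with size in $(k/2,k]$ and average at most $-\epsilon/2$ has sum at most $-\epsilon k/4$. Apply Lemma 3.2, with $M=2k$, to each of the sets in Lemma 2.2. This gives

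$$P^+\le3\sum_k(1+R_k/k)e^{-\lambda k}.\tag{3.6}$$

Moreover,

$$\sum_k\frac{R_k}{k}e^{-\lambda k}=\sum_{j>m}\ \sum_{k\ge\rho_j^+}\frac{e^{-\lambda k}}k\le2\sum_{j>m}\frac{e^{-\lambda\rho_j^+}}{\rho_j^+}.$$

With (3.5) and the other direction, this proves (3.3) when $\lambda N\ge1$. When $\lambda N<1$, (3.3) is trivial.

To prove (3.4) we may assume $\epsilon^2N\ge1$, for otherwise its right side is negative. By symmetry we may assume that the terms in $\rho^+$ make up at least half of $H(206\epsilon^2)$; call their sum $H^+$. Let $F=0$ to the left of $t'$ and $F=1/2$ on $[t',1]$. The variables $\xi_j=Y_j-1/2$ with $t_j\ge t'$ are then identically distributed.

The interval $[-5\epsilon k,-4\epsilon k]$ contains at least $\lfloor\epsilon k\rfloor\ge\sqrt k/2$ possible values of $S_k$. By Stirling's bounds for binomial coefficients, each such value $v$ has probability at least $(2k)^{-1/2}e^{-4v^2/k}$. Hence

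$$p_k\ge8^{-1/2}e^{-100\epsilon^2k}\ge e^{-102\epsilon^2k}.$$

Let $q_k=\max\{0,\lfloor R_k/(3k)\rfloor-1\}$ and $Q=\sup_kq_kp_k$. By Kolmogorov's inequality the first factor in Lemma 3.3(i) is at least $1/2$. That lemma and the last statement of Lemma 3.4 give

$$P\ge\tfrac12(1-e^{-Q})\ge\tfrac14\min(1,Q).$$

On the other hand, grouping the ranks into the intervals $(k/2,k]$ and using (3.5), we find

$$H^+\le\sum_k\frac{2R_k}ke^{-103\epsilon^2k}\le\sum_k(6q_k+12)p_ke^{-\epsilon^2k}\le6Q+24e^{-\epsilon^2N}.$$

Thus $\min\{1,H(206\epsilon^2)\}\le48P+48e^{-\epsilon^2N}$, which is (3.4). ∎

The denominators in $H$ allow a logarithm to be replaced by an iterated logarithm in rates of convergence. For $\alpha=1$, the order below is that found by Dümbgen, Wellner and Wolff [4] for Grenander's density estimator under random sampling.

COROLLARY 3.1. *Let $0<t_0<1$ and $|F(t)-F(t_0)|\le L|t-t_0|^\alpha$, where $\alpha>0$. Let $c_1,c_2,h_0$ be positive. Suppose that, for large $n$ and $n^{-1/(2\alpha+1)}\le h\le h_0$, both $N_n[t_0-h,t_0]$ and $N_n[t_0,t_0+h]$ lie between $c_1nh$ and $c_2nh$. Then almost surely*

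$$\bar F_n(t_0)-F(t_0)=O\big((n^{-1}\log\log n)^{\alpha/(2\alpha+1)}\big).$$

PROOF. Let $m$ be a large power of 2, and end the experiment at stage $2m$. Take

$$h=(m^{-1}\log\log m)^{1/(2\alpha+1)},\quad t'=t_0-h,\quad t''=t_0+h,\quad N=\lceil c_1mh\rceil,\quad \epsilon=Kh^\alpha,$$

where $K\ge2L$. For $k\ge N$ put $h'=2k/(c_1m)$. If $h'\le h_0$, every $k$-record lies within $h'$ of $t_0$, so $R_k\le8c_2k/c_1$. Otherwise $R_k\le m\le2k/(c_1h_0)$.

Thus $R_k/k$ is bounded, uniformly in $m$. Since $\epsilon^2N\ge c_1K^2\log\log m$, (3.5) and (3.6) give $P=O((\log m)^{-2})$ when $K$ is large. These bounds are summable over the powers of 2, and the Borel–Cantelli lemma applies. ∎

We come now to the criterion, first at a single point. The standing hypothesis is the one under which [1] gives convergence in probability.

THEOREM 3.2. *Let $0<t_0<1$, and suppose that $[t',t_0]$ and $[t_0,t'']$ receive infinitely many trials whenever $0<t'<t_0<t''<1$. In order that $\bar F_n(t_0)\to F(t_0)$ almost surely for every $F$ continuous at $t_0$, it is necessary and sufficient that*

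$$\sum_j\big(e^{-\lambda\rho_j^+([t',t_0])}+e^{-\lambda\rho_j^-([t_0,t''])}\big)<\infty\tag{3.7}$$

*for all such $t',t''$ and all $\lambda>0$. If the condition fails, there is a continuous $F$ for which convergence to $F(t_0)$ has probability zero.*

PROOF. Sufficiency follows on letting $m\to\infty$ in (3.2).

For necessity we first make a general observation. Suppose $J=[a,b]$ receives infinitely many trials, $F\le p$ on $[a,d]$ with $0<p<1$, and

$$\sum_{j:\,t_j\le d}e^{-\lambda\rho_j^+(J)}=\infty,\qquad 0<4\epsilon<p,\qquad32\epsilon^2<\lambda p(1-p).\tag{3.8}$$

We may realize $Y_j$ as the indicator of $U_j<F(t_j)$, with independent uniform variables $U_j$. Let $\xi_j+p$ be the indicator of $U_j<p$. Then $Y_j\le p+\xi_j$ for $t_j\in[a,d]$.

The divergence in (3.8) implies $\sum_{k\ge1}R_ke^{-\lambda k}=\infty$, so $R_k\ge e^{\lambda k/2}$ for infinitely many $k$. By Cramér's theorem, $-k^{-1}\log p_k$ tends to the Kullback–Leibler divergence of the Bernoulli law with mean $p-4\epsilon$ from that with mean $p$. This is at most $16\epsilon^2/[p(1-p)]<\lambda/2$. Hence $R_kp_k/k$ is unbounded. By Lemma 3.3(ii), *under* (3.8) *there are almost surely infinitely many $\epsilon$-low stages.*

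Now suppose the terms in $\rho^+$ in (3.7) have infinite sum. Choose a continuous $F$ equal to 0 on $[0,t']$ and to $1/2$ on $[t_0,1]$. Then (3.8) holds with $J=[t',t_0]$, $d=1$, $p=1/2$ and small $\epsilon$. By Lemma 3.4, almost surely $\bar F_n(t_0)<1/2-\epsilon$ infinitely often. ∎

Theorem 3.2 does not assert that (3.7) is necessary for one particular $F$. On the whole interval the distinction disappears for strictly increasing $F$ of the following kind: any one of them serves as a test for all distribution functions.

THEOREM 3.3. *Let $t_1,t_2,\dots$ be dense in $[0,1]$, and consider the condition*

$$\sum_je^{-\lambda\rho_j([a,b])}<\infty\qquad\text{for all }\lambda>0\text{ and }0<a<b<1.\tag{3.9}$$

(i) *If* (3.9) *holds, then for every $F$, almost surely $\bar F_n(t)\to F(t)$ at all continuity points $t\in(0,1)$.*

(ii) *If* (3.9) *fails, let $F$ be continuous and strictly increasing, with $F(0)>0$ and $F(1)<1$. Then there are two points of $(0,1)$ such that, almost surely, $\bar F_n$ fails to converge to $F$ at one or both of them.*

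PROOF. Under (3.9), Theorem 3.2 gives almost sure convergence on a countable dense set of continuity points. Monotonicity extends this to all continuity points in $(0,1)$.

For (ii), we may suppose that $\sum_je^{-\lambda\rho_j^+([a,b])}=\infty$. Choose $\epsilon>0$ with

$$\epsilon<F(b)-F(a),\qquad4\epsilon<F(b),\qquad32\epsilon^2<\lambda F(b)(1-F(1)).$$

Divide $(b,1]$ into finitely many cells $(c,d]$ with $F(d)-F(c)<\epsilon$. The trials in $[a,b]$ contribute a convergent series, so those of some cell $(c,d]$ contribute a divergent one. For these trials, the ranks relative to $[a,b]$ and to $[a,c]$ coincide.

Thus (3.8) holds for $J=[a,c]$ and $p=F(d)$. Put $x=F(d)-\epsilon$. By Lemma 3.4, almost surely there are infinitely many $n$ for which $\bar F_n(c)<x$ or $\bar F_n(a)\ge x$. Since $F(a)<x<F(c)$, convergence fails at $a$ or at $c$. ∎

Because $\rho_j(J)\ge N_j(J)$, condition (3.9) holds whenever $N_n(J)/\log n\to\infty$ for every $J$. Two examples show how it differs from conditions on the counts. In both, $u_1,u_2,\dots$ is an equidistributed sequence in $[0,1]$, and the $i$-th round consists of a trial at $u_i$ followed by some extra trials.

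EXAMPLE 1. Let round $i$ contain $2^i$ extra trials, and let the extra trials of all the rounds together follow one strictly decreasing sequence in $(1/2,1)$. Then $\liminf N_n(J)/\log n>0$ for every $J$. Relative to $[1/4,1/2]$, however, the extra trials of round $i$ have rank at most $i+1$. So (3.9) fails with $\lambda=\log2$.

EXAMPLE 2. Let the extra trials of round $i$ be made at $M_i$ distinct points of $(1-2^{-i},1-2^{-i-1})$, and fix a non-degenerate closed interval $J\subset(0,1)$.

Suppose first that in each round these points are used in increasing order. The ranks of the extra trials are eventually strictly increasing, and the trial at $u_i$ has rank at least $(|J|+o(1))i$. Thus (3.9) holds however large the $M_i$ are, and hence even when $N_n(J)$ grows arbitrarily slowly.

Suppose instead that in each round the same points are used in decreasing order. For large $i$ their ranks are at most $k_i=i+1+M_1+\dots+M_{i-1}$. So (3.9) fails if $M_i\ge e^{k_i}$.

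For each $J$, the two experiments have the same counts $N_n(J)$ for all large $n$. No condition on the growth of these counts can therefore be both necessary and sufficient.

**4. Unbounded observations.** Now let $Y_j=F(t_j)+\xi_j$, where $F$ is a real non-decreasing function on $[0,1]$ and the $\xi_j$ are independent copies of a variable $\xi$ with $E\xi=0$. Let $\bar F_n$ be the least squares estimate (2.1), and $S_k=\xi_1+\dots+\xi_k$. Write $R_k^\pm(J)$ for the number of $j$ with $\rho_j^\pm(J)\le k$.

A single large error can now mislead the estimate, and the criterion accordingly has two parts in each direction:

$$\sum_j\Pr\{\xi\le-\epsilon\rho_j^+(J)\}<\infty,\qquad\sup_k\frac{R_k^+(J)}k\Pr\{S_k\le-\epsilon k\}<\infty;\tag{4.1}$$

$$\sum_j\Pr\{\xi\ge\epsilon\rho_j^-(J)\}<\infty,\qquad\sup_k\frac{R_k^-(J)}k\Pr\{S_k\ge\epsilon k\}<\infty.\tag{4.2}$$

THEOREM 4.1. *Let $t_1,t_2,\dots$ be dense in $[0,1]$.*

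(i) *If* (4.1) *and* (4.2) *hold for all $\epsilon>0$ and all $J=[a,b]$ with $0<a<b<1$, then for every $F$, almost surely $\bar F_n(t)\to F(t)$ at all continuity points $t\in(0,1)$.*

(ii) *Otherwise, for every continuous and strictly increasing $F$ on $[0,1]$, there are two points of $(0,1)$ such that, almost surely, $\bar F_n$ fails to converge to $F$ at one or both of them.*

PROOF. (i) Fix $J$ and $0<\epsilon\le1$, and let $k$ run through large powers of 2. By the first part of (4.1), almost surely $\xi_j>-\epsilon\rho_j^+$ with finitely many exceptions. Hence, almost surely, for all large $k$ every $k$-record has $\xi_j>-\epsilon k$.

Let $B$ be one of the sets of Lemma 2.2. We bound the probability of the event

$$\xi_j>-\epsilon k\text{ for all }j\in B,\quad\text{and}\quad\sum_{j\in D}\xi_j\le-8\epsilon k\text{ for some section }D\subset B.\tag{4.3}$$

Divide $B$, in order of index, into consecutive groups of $h=\lfloor\epsilon k/(2+2E|\xi|)\rfloor$ members, the last possibly smaller. The number of groups is at most a constant $L$ independent of $k$. A section contained in $B$ consists of those members of the first $i$ groups which have $t_j\le s$, for some $i$ and $s$, together with part of the next group. So (4.3) implies one of the following:

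(a) for some $i$, the first $i$ groups, arranged together in order of $t_j$, have a partial sum at most $-3\epsilon k$;

(b) in some group, the negative parts $\xi_j^-$ have sum at least $5\epsilon k$.

Put

$$\pi=\Pr\{\min_{l\le2k}S_l\le-\epsilon k\},\qquad\theta=\Pr\Big\{\sum_{j\le h}\xi_j^-\ge2\epsilon k\Big\}.$$

We use the stopping argument of Hoffmann-Jørgensen [12]. A walk whose steps exceed $-\epsilon k$ is above $-2\epsilon k$ when it first reaches or passes $-\epsilon k$. To reach $-3\epsilon k$ it must fall by a further $\epsilon k$, and the later steps are independent of the earlier ones. Thus (a) contributes at most $L\pi^2$ to the probability of (4.3). In the same way (b) contributes at most $L\theta^2$.

The event defining $\theta$ and the event $\sum_{j\le h}\xi_j^+\le\epsilon k$ are both decreasing in the independent variables $\xi_j$. By Harris's inequality [10], the probability of their intersection is at least the product of their probabilities. The second event has probability at least $1/2$, by Markov's inequality. Hence $\theta/2\le\Pr\{S_h\le-\epsilon k\}\le\pi$, and (4.3) has probability at most $5L\pi^2$.

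Put $w_k=\Pr\{S_k\le-\epsilon k/4\}$. For large $k$,

$$\pi\le2\Pr\{\min_{l\le k}S_l\le-\epsilon k/2\}\le4w_k.$$

The first inequality comes from dividing the walk into halves. The second follows by stopping at the first passage, since $\Pr\{\max_{l\le k}S_l\le\epsilon k/4\}\to1$.

The probability that (4.3) occurs for some $B$ is therefore at most $80L(1+R_k/k)w_k^2$. This is $O(w_k)$ by the second part of (4.1). Now $\sum w_k$, taken over powers of 2, is finite. Indeed the events $S_{2k}-S_k\le-\epsilon k/4$ are independent, and by the strong law only finitely many of them occur.

It follows that, almost surely, for all large $k$ the errors have average greater than $-16\epsilon$ over every section with size in $(k/2,k]$. Sections at stage $n$ have size at least $N_n(J)$, which tends to infinity. Lemma 2.1(i) thus gives $\liminf\bar F_n(b)\ge F(a)-16\epsilon$. Similarly (4.2) gives $\limsup\bar F_n(a)\le F(b)+16\epsilon$. Taking all rational $a,b,\epsilon$ and using monotonicity proves (i).

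(ii) Suppose (4.1) fails for $[a,b]$ and $\epsilon_0$. Choose $0<\epsilon\le\epsilon_0/4$ with $\epsilon<F(b)-F(a)$, and divide $(b,1]$ into finitely many cells $(c,d]$ with $F(d)-F(c)<\epsilon$. The trials in $[a,b]$ have ranks $1,2,\dots$, and $E|\xi|<\infty$, so these trials alone satisfy both parts of (4.1). Hence the trials of some cell $(c,d]$ alone violate one part. Take $J=[a,c]$ and this $d$; the ranks of the trials in the cell are unchanged. We claim that almost surely infinitely many stages are $\epsilon$-low.

If the second part is violated, the claim is Lemma 3.3(ii).

If the first is violated, consider the indices $j$ with $t_j\in(c,d]$. The events $E_j=\{\xi_j\le-2\epsilon\rho_j^+\}$ are independent, and their probabilities have infinite sum. Let $B_j$ be the event that

$$\sum_{i<j,\ r\le t_i\le t_j}\xi_i<\epsilon\rho_j^+\qquad\text{for all }r\in[a,c].$$

These are partial sums of $\rho_j^+-1$ variables, and $\rho_j^+\to\infty$, so $\Pr(B_j)\to1$. On $E_j\cap B_j$, stage $j$ is $\epsilon$-low, with $s=t_j$. Also $B_j$ is independent of the family $(E_i)_{i\ge j}$. Apply (3.1) to the indices in $(m,m']$ and let $m'\to\infty$. The probability of an $\epsilon$-low stage after $m$ is then at least $\inf_{j>m}\Pr(B_j)$. Letting $m\to\infty$ proves the claim.

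Finally, apply Lemma 3.4 with $p=F(d)$. Since $F(a)<F(d)-\epsilon<F(c)$, convergence fails almost surely at $a$ or at $c$. ∎

COROLLARY 4.1. *Let the observation points be dense in $[0,1]$, and let $\gamma\ge1$. The conclusion of Theorem* 4.1(i) *holds for every error distribution with mean zero and $E|\xi|^\gamma<\infty$ if and only if*

$$\#\{j:\rho_j([a,b])\le k\}=O(k^\gamma)\qquad\text{whenever }0<a<b<1.\tag{4.4}$$

PROOF. The series in (4.1) equals $E\,R^+_{\lfloor\xi^-/\epsilon\rfloor}(J)$, which is finite under (4.4). The second part of (4.1) follows from the theorem of Baum and Katz [2] that $\Pr\{|S_k|\ge\epsilon k\}=o(k^{1-\gamma})$ when $E\xi=0$ and $E|\xi|^\gamma<\infty$. The same arguments give (4.2).

If (4.4) fails, we may suppose that $R^+_{k_i}(J)\ge2^ik_i^\gamma$ for some $J$ and an increasing sequence $k_i$. Give each of the values $\pm k_i$ probability $2^{-i-1}k_i^{-\gamma}$, and put the remaining mass at zero. Then $E\xi=0$ and $E|\xi|^\gamma=1$, while the series in (4.1) diverges for $\epsilon=1$. ∎

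The hypothesis $\liminf N_n(J)/n>0$ of [3] and [9] implies (4.4) with $\gamma=1$. The first experiment of Example 2 also satisfies (4.4) with $\gamma=1$, although its counts may grow arbitrarily slowly.
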